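\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\indeg}{\mathsf{indeg}}
\newcommand{\outdeg}{\mathsf{outdeg}}
\newcommand{\Tab}{\mathrm{Tab}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Slp}{\mathrm{Slp}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\Success}{\mathrm{Success}}
\newcommand{\Fail}{\mathrm{Fail}}

\title{Strongest Liberal Postconditions for Loop-Free Graph Programs\\
by a Single First-Order Translation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wulandari and Plump showed how to compute a first-order strongest liberal
postcondition from a closed first-order precondition and a conditional rule
schema of the graph programming language GP\,2. We give a simpler proof of this
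result, for the same logic and the same rules but with a different formula. Each
side of the rule becomes a table of attribute values, and one translation with
three clauses carries the precondition across the rule. The dangling condition
and the change of node degrees are both accounted for by the tables. The
construction is symmetric, so it also gives weakest liberal preconditions and the
extension to loop-free programs.
\end{abstract}

\section{Introduction}

Hoare-style reasoning about the graph programming language GP\,2 \cite{Plump12}
grew out of calculi whose assertions are nested graph conditions with expressions
\cite{PP12}. Wulandari and Plump \cite{WP} replaced these assertions by ordinary
first-order formulas. Their main theorem constructs a first-order strongest
liberal postcondition from a closed formula $c$ and a conditional rule schema
$r$. The construction combines nine transformations: Split, Dang, Val, Lift, Adj,
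Spec, Shift, Var and Post. It passes through a left and a right application
condition, and uses formulas with node and edge constants, renamed host graphs
and generalised rules. The proofs, and part of the treatment of degrees, are in
the extended version \cite{WPlong}.

Here we go from the input graph to the output graph in one step. A rule
application exchanges one known piece of a graph for another. Outside that piece
nothing changes, not even the degree of a node. For the inside, we give each
interface node two integer variables which count its incoming and outgoing
unmatched edges. Every attribute of a matched item, degrees included, is then
given by a term that does not mention the host graph. So $c$ can be evaluated in
the output graph: questions about unmatched items are asked as they stand, and
questions about matched items are answered from a table. The proof consists of
two lemmas and contains one induction on formulas.

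Rules may use roots, marks, relabelling, arithmetic, degree expressions and
application conditions, as in \cite{WP}. From \cite{WP,WPlong} we assume only
definitions. We prove the theorem with our own formula and do not re-verify the
particular formula printed there. Strongest liberal postconditions are unique up
to equivalence, so the choice does not matter for the proof calculus.

Sections \ref{sec:gp} and \ref{sec:fo} recall GP\,2 and its assertion language.
Section \ref{sec:slp} contains the construction and the proof of the main
theorem, which Section \ref{sec:prog} extends to loop-free programs. Earlier work
is discussed in Section \ref{sec:related}, and Section \ref{sec:concl} concludes.

\section{The Language GP\,2}\label{sec:gp}

\subsection{Graphs and Attributes}

A \emph{host graph} is a finite directed graph, with loops and parallel edges
allowed. Its nodes and edges are its \emph{items}, and set operations on graphs
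refer to their sets of items. Every item carries a list of integers and strings,
and one of finitely many marks (possibly $\mathsf{none}$). Every node also
carries a root flag in $\{0,1\}$. We call the following functions
\emph{attributes}:
\begin{itemize}
\item on nodes, the list $\mathsf{l_V}$, the mark $\mathsf{m_V}$, the root flag
$\mathsf p$, and the degrees $\indeg$ and $\outdeg$;
\item on edges, the list $\mathsf{l_E}$, the mark $\mathsf{m_E}$, the source
$\mathsf s$ and the target $\mathsf t$.
\end{itemize}

A \emph{rule graph} carries expressions in place of lists. These are built from
constants, typed label variables and terms $\indeg(v)$, $\outdeg(v)$ by
arithmetic, concatenation and length. We take these operators to be total, with
the same meaning in rules and in formulas.\footnote{Division by zero is left
unspecified in \cite{WP}, and any fixed value will do. If it should instead block
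a rule, add to the application condition that all divisors are non-zero.}

\subsection{Applying Conditional Rule Schemata}\label{sec:rules}

A \emph{conditional rule schema} $r=\langle L\leftarrow K\rightarrow
R,\Gamma\rangle$ has rule graphs $L$ and $R$ whose common items form a set $K$ of
nodes. A node of $K$ may have different lists, marks and root flags on the two
sides. The application condition $\Gamma$ is a Boolean combination of type tests,
comparisons of expressions and edge tests. All label variables and nodes
mentioned in expressions or in $\Gamma$ belong to $L$.

We use the explicit form of the natural double-pushout construction
(see \cite{HP02} and \cite[Section~2.2]{WPlong}).

\begin{definition}[Rule schema application]\label{def:app}
A \emph{match} in a host graph $G$ is a map $\alpha$ which sends the items of $L$
injectively to items of $G$, and the label variables to values of their types,
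such that:
\begin{enumerate}
\item[(i)] sources, targets, marks and root flags are preserved;
\item[(ii)] the list of $\alpha(i)$ is the value, in $G$ under $\alpha$, of the
expression of $i$ in $L$;
\item[(iii)] no edge of $G-\alpha(L)$ is incident to a node of $\alpha(L-K)$
(the \emph{dangling condition}).
\end{enumerate}
Its \emph{result} consists of $G-\alpha(L)$, unchanged, and a copy of $R$ in
which each $k\in K$ is the node $\alpha(k)$ and all other items are new. The
expressions of $R$ are evaluated in $G$ under $\alpha$. We write
$G\Rightarrow_r H$ if $H$ is isomorphic to the result of a match for which
$\Gamma$ holds in $G$.\hfill$\square$
\end{definition}

Rules may also contain the wildcard mark $\mathsf{any}$, for which a match
chooses one of finitely many marks. Making these choices in all possible ways
gives finitely many wildcard-free rule schemata, the \emph{variants} of $r$, and
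$\Rightarrow_r$ is the union of their relations.

\subsection{Outcomes of Programs}\label{sec:outcomes}

An \emph{outcome} of a command on $G$ is a result graph or the value fail.
Divergence plays no role in liberal conditions. The operational semantics
\cite{WP,WPlong} gives the following outcomes.
\begin{itemize}
\item A rule set yields all $H$ with $G\Rightarrow_r H$ for one of its rules $r$,
and fails if there is no such $H$. The command \texttt{fail} behaves as the empty
rule set, and \texttt{skip} yields $G$. The command \texttt{break} has no outcome
of its own, as it hands control to the enclosing loop.
\item $P\ \texttt{or}\ Q$ has the outcomes of $P$ and those of $Q$.
\item $P;Q$ has the outcomes of $Q$ on the result graphs of $P$, and also fail if
$P$ can fail.
\item $\texttt{if}\ C\ \texttt{then}\ P\ \texttt{else}\ Q$ has the outcomes of
$P$ on $G$ if $C$ has a result graph, and also those of $Q$ on $G$ if $C$ can
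fail.
\item $\texttt{try}\ C\ \texttt{then}\ P\ \texttt{else}\ Q$ has the outcomes of
$P$ on the result graphs of $C$, and also those of $Q$ on $G$ if $C$ can fail.
\end{itemize}
Omitted branches are \texttt{skip}, and procedures are macros. Of a loop $P!$ we
need only that it never fails.

\section{First-Order Assertions}\label{sec:fo}

The logic of \cite{WP} has variables for nodes, edges and labels. A \emph{node
term} is a node variable, or $\mathsf s(y)$ or $\mathsf t(y)$ for an edge
variable $y$. \emph{Label terms} are built like expressions, and may contain
$\mathsf{l_V}(u)$, $\indeg(u)$, $\outdeg(u)$ and $\mathsf{l_E}(y)$ for node terms
$u$ and edge variables $y$. The \emph{atomic formulas} are:
\begin{itemize}
\item $\mathsf{true}$, $\mathsf{false}$, type tests on label variables, and
comparisons of label terms;
\item equations between node terms, and equations between edge variables;
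\item $\mathsf{m_V}(u)=\mu$ and $\mathsf{m_E}(y)=\mu$ for a mark $\mu$, and
$\mathsf{root}(u)$;
\item $\mathsf{edge}(u,v,a,\mu)$, where the list $a$ and the mark $\mu$ are
optional.
\end{itemize}
Formulas are formed with $\neg,\wedge,\vee$ and the quantifiers
$\exists_{\mathsf V},\exists_{\mathsf E},\exists_{\mathsf L}$. A typed label
variable is quantified by $\exists_{\mathsf L}$ together with its type test. We
read $\neq$ as a negated equation and ``$=\mathsf{any}$'' as
``$\neq\mathsf{none}$''. For uniformity we write $\mathsf p(u)=1$ for
$\mathsf{root}(u)$, and $\mathsf p(u)=0$ for its negation.

We write $G\vDash^\alpha c$ if $c$ holds in $G$ when its free variables take the
values given by $\alpha$. Other values of $\alpha$ are ignored. Isomorphic graphs
satisfy the same closed formulas.

\begin{definition}[Flat formula]
A formula is \emph{flat} if it does not contain $\mathsf{edge}$ and every
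attribute in it is applied to a variable.\hfill$\square$
\end{definition}

Every formula can be made flat. First replace $\mathsf{edge}(u,v,a,\mu)$ by
\[
\exists_{\mathsf E}y\,(\mathsf s(y)=u\wedge\mathsf t(y)=v\wedge
\mathsf{l_E}(y)=a\wedge\mathsf{m_E}(y)=\mu)
\]
with $y$ fresh, and likewise for its shorter forms. Then, as long as an atomic
formula $A(u)$ applies an attribute to a node term $u$ that is not a variable,
replace it by $\exists_{\mathsf V}x\,(x=u\wedge A(x))$ with $x$ fresh.

\section{Constructing the Postcondition}\label{sec:slp}

\begin{definition}[Strongest liberal postcondition]
An assertion is a \emph{liberal postcondition} for $c$ and a program $P$ if it
holds in every result graph of $P$ on every graph satisfying $c$. It is
\emph{strongest} if it implies all other liberal postconditions for $c$ and
$P$.\hfill$\square$
\end{definition}

A formula that holds in exactly those result graphs is therefore a strongest
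liberal postcondition. We construct such a formula for a rule schema
$r=\langle L\leftarrow K\rightarrow R,\Gamma\rangle$, which we assume to be
wildcard-free until Definition~\ref{def:slp}.

We use the items of $L$ and $R$ as node and edge variables. In this way $\Gamma$
is a formula and a match is an assignment. For each $k\in K$ we take two fresh
integer variables $\mathit{in}_k$ and $\mathit{out}_k$, the \emph{counters}. Let
$X$ consist of the counters and the label variables of $r$. All assignments below
are defined on $X$, unless they are called matches. The \emph{rule variables} are
the members of $L\cup R\cup X$.

\subsection{From a Rule Schema to Two Tables}

\begin{definition}[Table]\label{def:tab}
Let $M\in\{L,R\}$. For each item $i$ of $M$ and each attribute $f$ of its sort,
the \emph{entry} $f_M[i]$ is defined as follows.
\begin{itemize}
\item For a source, target, mark or root flag, it is the value in $M$.
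\item If the node $i$ has indegree $n$ in $M$, then $\indeg_M[i]$ is
$(\mathit{in}_i+n)$ for $i\in K$, and $n$ otherwise. The entry $\outdeg_M[i]$ is
defined in the same way with $\mathit{out}_i$.
\item For a list, it is the expression of $i$ in $M$, with each $\indeg(v)$ and
$\outdeg(v)$ replaced by $\indeg_L[v]$ and $\outdeg_L[v]$. (We use $L$ on both
sides because expressions are evaluated before the rule is applied.)
\end{itemize}
With $i,j$ ranging over distinct items of $M$ of the same sort, put
\[
\Tab(M)\;=\;\bigwedge_{i,j} i\neq j\;\wedge\;\bigwedge_{f,i} f(i)=f_M[i].
\]
The equations $f(i)=f_M[i]$ are the \emph{rows} of the table.\hfill$\square$
\end{definition}

No entry contains an attribute symbol, so the value of an entry depends on the
assignment alone.

Suppose that a host graph $G$ and an assignment $\alpha$ satisfy the inequalities
and the source and target rows of $\Tab(M)$. The edges of $\alpha(M)$ then
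contribute to each node $\alpha(v)$ exactly the degrees that $v$ has in $M$.
Hence the degree rows are equivalent to the following statement.
\begin{itemize}
\item[(D)] For $k\in K$, exactly $\alpha(\mathit{in}_k)$ edges of $G-\alpha(M)$
enter $\alpha(k)$ and exactly $\alpha(\mathit{out}_k)$ leave it. No edge of
$G-\alpha(M)$ is incident to a node of $\alpha(M-K)$.
\end{itemize}

\begin{example}[Table]\label{ex:del}
The rule schema \texttt{del} of \cite{WP} has left-hand nodes $u,v,w$, labelled
with distinct list variables, and edges $u\to v$ and $u\to w$, labelled with
integer variables $n_1$ and $n_2$. Nothing on the left is marked or rooted. If
$n_1\geq n_2$, the rule deletes $w$ and both edges, marks $u$ red, and inserts an
edge $u\to v$ labelled $n_1+n_2$. Its outdegree entries are:
\[
\begin{array}{c|ccc}
 & u & v & w\\\hline
L & \mathit{out}_u+2 & \mathit{out}_v+0 & 0\\
R & \mathit{out}_u+1 & \mathit{out}_v+0 &
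\end{array}
\]
\end{example}

\begin{definition}[Link]
An assignment $\alpha$ \emph{links} host graphs $G$ and $H$ if
$G\vDash^\alpha\Tab(L)$ and $H\vDash^\alpha\Tab(R)$, the sets $G-\alpha(L)$ and
$H-\alpha(R)$ are the same set $U$, and every attribute has the same value in $G$
and $H$ on every item of $U$.\hfill$\square$
\end{definition}

\begin{lemma}[Links and derivations]\label{lem:link}\leavevmode
\begin{enumerate}
\item[(a)] If $G\vDash^\alpha\Tab(L)$, then for suitable values on $R-K$,
$\alpha$ links $G$ and some $H$. If $H\vDash^\alpha\Tab(R)$, then for suitable
values on $L-K$, $\alpha$ links some $G$ and $H$.
\item[(b)] $G\Rightarrow_r H$ if and only if some $\alpha$ with
$G\vDash^\alpha\Gamma$ links $G$ and a graph isomorphic to $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $U=G-\alpha(L)$, and send $R-K$ injectively to new items. Let $H$ have
the items $U\cup\alpha(R)$. Copy the attributes other than degrees from $G$ on
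$U$, and take them from the table of $R$ on $\alpha(R)$. By (D), the edges in $U$
have their ends in $U\cup\alpha(K)$, so $H$ is a host graph. These edges have the
same ends in both graphs and touch no new node. Thus (D) holds for $H$ and $R$,
and $H\vDash^\alpha\Tab(R)$. In either graph, a node in $U$ is incident only to
edges in $U$, so its degrees agree as well. The second claim follows by the same
argument with $L$ and $R$ exchanged.

(b) Whenever the degree rows of $\Tab(L)$ hold in $G$, each list entry of either
table has the value that the original expression has in $G$. Given a match,
choose the counters as in (D). Then (D) holds by the dangling condition, so the
degree rows hold, and (i) and (ii) of Definition~\ref{def:app} give the other
rows. Conversely, $G\vDash^\alpha\Tab(L)$ gives injectivity and (i), then (iii)
by (D), and then (ii). So the matches in $G$ are exactly the assignments
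satisfying $\Tab(L)$, with the counters forgotten.

A graph linked with $G$ by such an assignment consists of $G-\alpha(L)$,
unchanged, and a copy of $R$ attached at $\alpha(K)$ whose expressions are
evaluated in $G$. It is therefore isomorphic to the result of the match. By (a),
such a graph exists for every match. This proves both directions.
\end{proof}

\subsection{From the Input Graph to the Output Graph}

Call a formula \emph{prepared} if it is flat, binds no rule variable, and
contains no item of $R-K$. We write $c[x\mapsto i]$ for $c$ with the free
occurrences of $x$ replaced by $i$.

\begin{definition}[Translation]\label{def:tr}
For prepared formulas, $\Tr$ is defined by recursion on the number of connectives
and quantifiers.
\begin{enumerate}
\item In an atomic formula, replace every $f(i)$ with $i\in L$ by $f_L[i]$. If
this leaves an equation that has an item of $L-K$ as a side, or an equation
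between two marks or two root flags, replace it by $\mathsf{true}$ if its sides
are identical and by $\mathsf{false}$ otherwise.
\item $\Tr$ commutes with $\neg$, $\wedge$, $\vee$ and $\exists_{\mathsf L}$.
\item For a node or edge variable $x$, with $i$ and $j$ ranging over items of its
sort,
\[
\Tr(\exists x\,c)\;=\;
\exists x\,\Big(\bigwedge_{j\in R}x\neq j\;\wedge\;\Tr(c)\Big)
\;\vee\;\bigvee_{i\in L}\Tr(c[x\mapsto i]).
\]
\end{enumerate}
Empty conjunctions are $\mathsf{true}$ and empty disjunctions are
$\mathsf{false}$.\hfill$\square$
\end{definition}

After the first step of clause 1, an item of $L$ can occur only as a side of an
equation. Hence $\Tr(c)$ is a formula of the logic that contains no item of
$L-K$.

\begin{example}[Translation]\label{ex:tr}
For \texttt{del} and $q=\neg\exists_{\mathsf V}x\,(\outdeg(x)>2)$, the formula
$\Tr(q)$ is
\[
\neg\big(\exists_{\mathsf V}x\,(x\neq u\wedge x\neq v\wedge\outdeg(x)>2)
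\;\vee\;\mathit{out}_u+2>2\;\vee\;\mathit{out}_v+0>2\;\vee\;0>2\big).
\]
\end{example}

\begin{lemma}[Correctness of the translation]\label{lem:tr}
Let $\alpha$ link $G$ and $H$, let $U=G-\alpha(L)$, and let $c$ be prepared.
Suppose that $\alpha$ is defined on the free variables of $c$, and sends those
that are node or edge variables outside $L$ into $U$. Then
\[
G\vDash^\alpha c\quad\text{if and only if}\quad H\vDash^\alpha\Tr(c).
\]
\end{lemma}

\begin{proof}
We use induction on the number of connectives and quantifiers, for all $\alpha$.

Let $c$ be atomic. Since $G\vDash^\alpha\Tab(L)$, replacing $f(i)$ by $f_L[i]$
preserves the truth value in $G$. By flatness, every remaining attribute is
applied to a variable with value in $U$. Suppose that we now have an equation
between $i\in L-K$ and a different term. That term is another item of $L$, or a
variable with value in $U$, or the source or target of an edge in $U$. Its value
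differs from $\alpha(i)$, by injectivity, by the definition of $U$, or by (D),
respectively. So clause 1 gives the correct truth value, as it does for $i=i$ and
for equations between marks or root flags. In all other cases, every term has the
same value in $G$ and $H$, because the attributes agree on $U$.

Changing $\alpha$ at a bound variable does not affect the link, as no rule
variable is bound. The connectives and $\exists_{\mathsf L}$ therefore follow
directly from the induction hypothesis.

Finally, let $c=\exists x\,c'$ for a node or edge variable $x$. A witness in $G$
either lies in $U$ or is $\alpha(i)$ for some $i\in L$. Since $U=H-\alpha(R)$,
the induction hypothesis for $c'$ shows that there is a witness in $U$ exactly
when the first disjunct of clause 3 holds in $H$. The item $\alpha(i)$ is a
witness exactly when $G\vDash^\alpha c'[x\mapsto i]$, which by the induction
hypothesis means $H\vDash^\alpha\Tr(c'[x\mapsto i])$.
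\end{proof}

\subsection{From the Translation to a Closed Formula}

\begin{definition}[Formula Slp]\label{def:slp}
Let $c$ be a closed formula. Make $c\wedge\Gamma$ prepared, by flattening it and
renaming its bound variables, and put
\[
\Slp(c,r)\;=\;\exists R\;\exists X\;\big(\Tab(R)\wedge\Tr(c\wedge\Gamma)\big),
\]
where the prefix binds all items of $R$ and all variables in $X$. If $r$ contains
wildcards, $\Slp(c,r)$ is the disjunction of these formulas over the variants of
$r$.\hfill$\square$
\end{definition}

\begin{example}[Formula Slp]
In Example \ref{ex:tr}, $\Tr(q)$ requires $\mathit{out}_u\leq0$, while $\Tab(R)$
requires $\outdeg(u)=\mathit{out}_u+1$ and an edge leaving $u$. Every integer is
a sum $n_1+n_2$ with $n_1\geq n_2$. So $\Slp(q,\texttt{del})$ says that all
outdegrees are at most 2, and that some unmarked edge with an integer label leads
from a red unrooted node of outdegree 1 to an unmarked unrooted node.
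\end{example}

\begin{theorem}[Strongest liberal postconditions]\label{thm:main}
Let $c$ be a closed first-order formula and $r$ a conditional rule schema. Then
$\Slp(c,r)$ is a closed first-order formula, computable from $c$ and $r$, and for
every host graph $H$,
\[
H\vDash\Slp(c,r)\quad\text{if and only if}\quad
G\Rightarrow_r H\text{ for some host graph }G\vDash c.
\]
In particular, $\Slp(c,r)$ is a strongest liberal postcondition for $c$ and $r$.
\end{theorem}

\begin{proof}
The formula is closed and computable by construction. Since $\Rightarrow_r$ is
the union of the relations of its variants, we may assume that $r$ is
wildcard-free.

Suppose that $H\vDash^\alpha\Tab(R)\wedge\Tr(c\wedge\Gamma)$. By Lemma
\ref{lem:link}(a), $\alpha$ extends to a link of some $G$ and $H$. Lemma
\ref{lem:tr} gives $G\vDash^\alpha c\wedge\Gamma$, and Lemma \ref{lem:link}(b)
gives $G\Rightarrow_r H$.

Conversely, suppose that $G\vDash c$ and $G\Rightarrow_r H$. By Lemma
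\ref{lem:link}(b), some $\alpha$ with $G\vDash^\alpha c\wedge\Gamma$ links $G$
and a graph $H'$ isomorphic to $H$. Then $H'\vDash^\alpha\Tab(R)$, and
$H'\vDash^\alpha\Tr(c\wedge\Gamma)$ by Lemma \ref{lem:tr}. So $H'$ satisfies
$\Slp(c,r)$, and hence so does $H$.
\end{proof}

\section{Assertions for Loop-Free Programs}\label{sec:prog}

The syntactic calculus of \cite{WP} also uses weakest liberal preconditions and
formulas for success and failure. We obtain them without a further induction on
formulas.

The definition of a link and the proof of Lemma \ref{lem:tr} are unaffected by
exchanging $(L,G)$ with $(R,H)$. Let $\Tr'$ be the translation with $L$ and $R$
exchanged. For a closed formula $d$, flattened and with its bound variables
renamed apart from the rule variables, put
\[
\Pre(r,d)\;=\;\exists L\;\exists X\;\big(\Tab(L)\wedge\Gamma\wedge\Tr'(d)\big),
\]
again taking the disjunction over the variants if $r$ contains wildcards.

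\begin{lemma}[Preconditions]\label{lem:pre}
For closed $d$, we have $G\vDash\Pre(r,d)$ if and only if $G\Rightarrow_r H$ for
some $H\vDash d$.
\end{lemma}

\begin{proof}
We may assume that $r$ is wildcard-free. An assignment witnessing $\Pre(r,d)$
extends to a link of $G$ and some $H$ by Lemma \ref{lem:link}(a). Then
$G\Rightarrow_r H$ by Lemma \ref{lem:link}(b), and $H\vDash d$ by the exchanged
Lemma \ref{lem:tr}. Conversely, if $G\Rightarrow_r H$ and $H\vDash d$, the link
from Lemma \ref{lem:link}(b) satisfies $\Tab(L)\wedge\Gamma$ in $G$, and it
satisfies $\Tr'(d)$ by the exchanged Lemma \ref{lem:tr}.
\end{proof}

\begin{definition}[Iteration commands \cite{WP}]
The \emph{non-failing commands} are \texttt{break}, \texttt{skip}, all loops, and
calls of non-empty sets of unconditional rules with empty left-hand graphs,
together with sequences of non-failing commands and \texttt{if} and \texttt{try}
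commands whose two branches are non-failing. An \emph{iteration command} is
loop-free, or non-failing, or of the form $C;S$ with $C$ loop-free and $S$ an
iteration command.\hfill$\square$
\end{definition}

\begin{theorem}[Loop-free programs]\label{thm:prog}
For a loop-free program $P$ and closed first-order formulas $c$ and $d$, one can
compute closed first-order formulas such that:
\begin{enumerate}
\item $H\vDash\Slp(c,P)$ if and only if $H$ is a result graph of $P$ on some
$G\vDash c$;
\item $G\vDash\Pre(P,d)$ if and only if some result graph of $P$ on $G$
satisfies $d$;
\item $G\vDash\Fail(P)$ if and only if $P$ can fail on $G$.
\end{enumerate}
Thus $\Slp(c,P)$ is a strongest liberal postcondition, $\neg\Pre(P,\neg d)$ is a
weakest liberal precondition, and $\Success(P)=\Pre(P,\mathsf{true})$ expresses
that a result graph exists. A formula as in 3 can also be computed for every
iteration command.
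\end{theorem}

\begin{proof}
We define the three formulas by simultaneous induction on the program, for all
$c$ and $d$. For a rule set $\mathcal R$, take
$\bigvee_{r\in\mathcal R}\Slp(c,r)$, $\bigvee_{r\in\mathcal R}\Pre(r,d)$ and
$\neg\Success(\mathcal R)$. These are correct by Theorem \ref{thm:main} and Lemma
\ref{lem:pre}. For \texttt{skip} take $c$, $d$ and $\mathsf{false}$. For
\texttt{break}, all three are $\mathsf{false}$. For $P\ \texttt{or}\ Q$, take the
disjunctions of the formulas for $P$ and $Q$. Writing $I$ for
$\texttt{if}\ C\ \texttt{then}\ P\ \texttt{else}\ Q$ and $T$ for
$\texttt{try}\ C\ \texttt{then}\ P\ \texttt{else}\ Q$, the remaining cases are:
\begin{align*}
\Slp(c,P;Q)&=\Slp(\Slp(c,P),Q),\\
\Pre(P;Q,d)&=\Pre(P,\Pre(Q,d)),\\
\Fail(P;Q)&=\Fail(P)\vee\Pre(P,\Fail(Q)),\\[1ex]
\Slp(c,I)&=\Slp(c\wedge\Success(C),P)\vee\Slp(c\wedge\Fail(C),Q),\\
\Pre(I,d)&=(\Success(C)\wedge\Pre(P,d))\vee(\Fail(C)\wedge\Pre(Q,d)),\\
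\Fail(I)&=(\Success(C)\wedge\Fail(P))\vee(\Fail(C)\wedge\Fail(Q)),\\[1ex]
\Slp(c,T)&=\Slp(\Slp(c,C),P)\vee\Slp(c\wedge\Fail(C),Q),\\
\Pre(T,d)&=\Pre(C,\Pre(P,d))\vee(\Fail(C)\wedge\Pre(Q,d)),\\
\Fail(T)&=\Pre(C,\Fail(P))\vee(\Fail(C)\wedge\Fail(Q)).
\end{align*}
Each right-hand side uses only proper subprograms. By the induction hypothesis,
it states the description of the outcomes given in Section \ref{sec:outcomes}.

A loop never fails, and an unconditional rule with an empty left-hand graph
always applies. By induction, no non-failing command fails, so its formula is
$\mathsf{false}$. For an iteration command $C;S$, use
$\Fail(C)\vee\Pre(C,\Fail(S))$, which needs $\Pre$ only for the loop-free program
$C$.
\end{proof}

\section{Related Work}\label{sec:related}

The results reproved here are due to Wulandari and Plump
\cite[Theorems 1 and 2]{WP}, and our construction takes several ideas from
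theirs. The case distinction in clause 3 of Definition \ref{def:tr} is that of
their Split for node quantifiers. Reading values off $L$ and excluding new items
are the tasks of Val and Adj. Our table is essentially their Spec with degree
rows added. They also express the dangling condition by degrees, and their
auxiliary terms $\mathsf{incon}$ and $\mathsf{outcon}$ play the part of our
counters. Their later extension to monadic second-order formulas
\cite{Wthesis,WP21} is not treated here.

Three changes account for the shorter proof. First, the counters are ordinary
variables shared by the two tables. The same rows then express the dangling
conditions of the rule and of its inverse, and the change of degrees. Second,
flattening removes the case analysis over the two ends of a quantified edge, so
nodes and edges have a single clause. Third, Lemma \ref{lem:tr} compares the
input and output graphs directly, and it is an equivalence. It shows at once that
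the formula is a postcondition and that it is strongest, with no intermediate
application conditions to verify.

Moving nested conditions across rules is the method of Habel and Pennemann
\cite{HP09}. It was adapted to rule schemata by Poskitt and Plump \cite{PP12},
and used for postconditions in incorrectness logic by Poskitt \cite{Poskitt21}.
For conditional reactive systems there is a compact formula for strongest
postconditions with the same outer shape as Definition \ref{def:slp}; see
\cite{BCHK11} and \cite[Proposition 6]{KRSU25}. It rests on a categorical shift
operation on nested conditions. To deduce Theorem \ref{thm:main} from it, one
would still have to accommodate label expressions and degrees, and to translate
between the two assertion languages.

Quantifying over overwritten values goes back to Floyd's rule for assignment
\cite{Floyd67}. Lemma \ref{lem:tr} follows the familiar pattern of translating a
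formula backwards along an interpretation, which Courcelle and Engelfriet
\cite{CE12} develop for graphs; we have proved the case we need directly. Brenas,
Echahed and Strecker \cite{BES18} compute weakest preconditions for a different
kind of graph rewriting, with one substitution for each elementary action. The
equations in Section \ref{sec:prog} are standard predicate transformer reasoning
\cite{DS90}.

\section{Conclusion and Future Work}\label{sec:concl}

Two tables and one translation suffice to construct a strongest liberal
postcondition for a closed first-order precondition and a conditional rule schema
of GP\,2. Exchanging the two sides gives weakest liberal preconditions, and both
constructions extend to loop-free programs.

The gain is in the proof, and we make no claim that the formulas are smaller.
Like Split, our translation copies a subformula for each item of $L$ of the
quantified sort, so its output can be exponential in the quantifier depth.
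Simplifying this output and checking the argument in a proof assistant are
natural next steps.

\end{document}
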